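\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}

\title{On the Finite-Time Error of Robust Q-Learning: Waiting-Time Weights and a One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ARQ-Learning is a tabular algorithm for robust reinforcement learning under the adjacent $R$-contamination uncertainty set. Hwang and Hong showed that, with high probability, it is $\varepsilon$-accurate after $\tilde{\mathcal O}\big(\frac{1}{\mumin(1-\gamma)^5\varepsilon^2}+\frac{\tmix}{\mumin(1-\gamma)}\big)$ steps of one trajectory. Their proof is a reduction to the analysis of asynchronous Q-Learning by Li et al. In this paper we give a short, self-contained proof. We raise the error of each state--action pair to a large power, weight it by the expected waiting time until that pair is updated, and sum over the pairs. This sum contracts in expectation at every step, up to a negligible term, and Markov's inequality gives the theorem. The proof needs no concentration theorem, visit counts, auxiliary iterates, or division of time into frames. Its constants are explicit, and it also covers standard Q-Learning and robust Q-Learning.
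\end{abstract}

\begin{IEEEkeywords}
Robust reinforcement learning, asynchronous Q-Learning, finite-time analysis, potential function.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A policy trained by reinforcement learning (RL) in a simulator is often used in an environment with different dynamics. Robust RL accounts for this by minimizing the worst-case cost over an uncertainty set of Markov decision processes (MDPs) around the nominal one \cite{iyengar,nilim}. In the $R$-contamination model used by Wang and Zou \cite{wangzou}, an adversary may redirect a fraction $R$ of the transitions to any state. Hwang and Hong \cite{hh} confined the adversary to neighboring states and proposed ARQ-Learning for the resulting problem.

Their main theorem \cite[Theorem 2]{hh} is a finite-time error bound with three notable features. It is logarithmic in the failure probability. It is linear in $1/\mumin$, where $\mumin$ is the smallest stationary probability of a state--action pair. Finally, the mixing time $\tmix$ appears only in an additive term. Our purpose is to obtain all three by a direct argument.

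\subsection{Related Works}\label{subsec:related}

For standard Q-Learning ($R=0$), the bound is due to Li, Wei, Chi, Gu, and Chen \cite{li}. It improved on the bound of Qu and Wierman \cite{qu}, whose leading term carries the factor $\tmix/\mumin^2$. It was extended to $R$-contamination in \cite{wangzou} and to the adjacent set in \cite{hh}. The proof in \cite{hh} imports two lemmas and the concluding argument from \cite{li}.

Sharper rates are known for related problems. For $R=0$ and $\varepsilon\le1$, the factor $(1-\gamma)^{-5}$ can be lowered to $(1-\gamma)^{-4}$ with a different learning rate \cite{litight}. Peng \cite{peng} recently also replaced the mixing term by a hitting time. Jiao and Li \cite{jiaoli} obtained a rate of at most quartic order in $(1-\gamma)^{-1}$ for another algorithm under total variation uncertainty. We do not claim these sharper rates.

Closest in method is the Lyapunov approach of Chen, Maguluri, Shakkottai, and Shanmugam \cite{chen20,chen21}, from which we take the idea of smoothing the maximum norm by an $\ell_p$-norm with large $p$. For Q-Learning, \cite{chen21} gives a bound in expectation with the factor $\mumin^{-3}$. Chandak \cite{chandak} gave an elementary analysis of contractive stochastic approximation by noise averaging. It treats martingale difference noise and decreasing learning rates, and its theorems do not cover Markovian sampling.

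We also borrow three standard devices. Correcting a Lyapunov function by a solution of the Poisson equation is classical in stochastic approximation \cite{bmp,kushner}, and weights that depend on the state of a chain are classical for Markov jump systems \cite{costa}. The function $h_x$ below and its properties are textbook material \cite[Ch.~2]{aldous}. Evaluating the sampling noise at the optimal value function follows \cite{wainwright,li}. To our knowledge, the potential in Definition~\ref{def:potential} and its drift inequality are new.

\subsection{Challenges}\label{subsec:challenges}

One would like a single quantity that controls the error and decreases in expectation at each step. There are two obstacles.
\begin{itemize}
\item A step changes only one entry of the table. The entry with the largest error may be out of reach for a long time, so no norm of the error is forced to decrease.
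\item The next state determines both the sampling noise and the future course of the trajectory. A correction for the first obstacle is therefore correlated with the noise. Bounding this correlation crudely would multiply the $\varepsilon$-dependent term by $\tmix$.
\end{itemize}

\subsection{Our Contributions}

\begin{itemize}
\item We introduce a potential that overcomes both obstacles, and prove a one-step drift inequality for it (Theorem~\ref{thm:drift}).
\item We deduce the error bound of \cite{hh}, for the same learning rate and the whole range of $\varepsilon$, $\delta$, $\gamma$, and $R$, with explicit constants (Theorem~\ref{thm:main}). The only result we cite in the proof is the robust Bellman equation, which identifies the target $Q^\star$.
\item We note that the last logarithm in \cite[Theorem 2]{hh} degenerates when $\gamma\to0$ and $\varepsilon\to1$, so that the printed statement cannot hold there with absolute constants. Theorem~\ref{thm:main} gives both the printed form and a form with absolute constants throughout.
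\end{itemize}

\subsection{Outline}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:potential} presents the potential and compares our argument with earlier ones. Section~\ref{sec:bound} states the error bound, and Section~\ref{sec:con} closes. The two appendices contain the complete proofs.

\section{Preliminaries}\label{sec:pre}

The nominal MDP has finite state and action spaces $\Sc$ and $\Ac$, transition probabilities $\bar p^a_{s,s'}$, costs $c(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write
\[
\Xc=\Sc\times\Ac,\qquad \beta=1-\gamma,
\]
and $\|\cdot\|$ for the maximum norm. The neighboring set $\Nc_s$ consists of the states $s'$ with $\bar p^a_{s,s'}>0$ for some $a$. For $R\in[0,1]$, the adjacent uncertainty set at $(s,a)$ consists of the distributions $(1-R)\bar p^a_s+Rq$, where $q$ is any distribution on $\Nc_s$. By robust dynamic programming \cite{iyengar,nilim}, the optimal robust action value function is the unique solution of
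\begin{align}
Q^\star(s,a)&=c(s,a)+\gamma(1-R)\sum_{s'}\bar p^a_{s,s'}V^\star(s')\nonumber\\
&\quad+\gamma R\max_{s'\in\Nc_s}V^\star(s'),\label{eq:bellman}
\end{align}
where $V^\star(s)=\min_aQ^\star(s,a)$. As a discounted sum of costs, it lies in $[0,1/\beta]$.

A stationary behavior policy, run in the nominal MDP from any initial pair, produces a Markov chain $x_t=(s_t,a_t)$ on $\Xc$. Let $P$ be its transition matrix, and let $\EE_t$ denote expectation given $x_0,\dots,x_t$. ARQ-Learning starts from a table $Q_0$ with entries in $[0,1/\beta]$. At step $t$ it changes only the entry $x_t$:
\begin{align}
Q_{t+1}(x_t)&=(1-\alpha)Q_t(x_t)+\alpha\,c(x_t)\label{eq:update}\\
&\quad+\alpha\gamma\Big((1-R)V_t(s_{t+1})+R\max_{s'\in\hat\Nc_t}V_t(s')\Big).\nonumber
\end{align}
Here $\alpha>0$ is the learning rate, $V_t(s)=\min_aQ_t(s,a)$, and $\hat\Nc_t\subseteq\Nc_{s_t}$ is the current estimate of $\Nc_{s_t}$. This estimate may be any function of the trajectory up to $s_{t+1}$. We denote the error by $\psi_t=Q_t-Q^\star$ and work under the two assumptions of \cite{hh}.

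\vspace{0.1cm}
\noindent{\bf Assumption 1.} The chain $(x_t)$ is uniformly ergodic.

\vspace{0.1cm}
\noindent{\bf Assumption 2.} At each step, $\hat\Nc_t$ contains a maximizer of $V^\star$ over $\Nc_{s_t}$.

\vspace{0.1cm}
Let $\mu$ be the stationary distribution of $P$, and put
\begin{align*}
\mumin&=\min_{x\in\Xc}\mu(x),\\
\tmix&=\min\Big\{n\ge1:\max_{y\in\Xc}d_{\rm TV}\big(P^n(y,\cdot),\mu\big)\le\tfrac14\Big\}.
\end{align*}
We suppose $\mumin>0$, since the error bound is otherwise vacuous.

\begin{remark}\label{rem:model}
This is the setting analyzed in \cite[Appendix B]{hh}, with its conventions made explicit. The pseudocode in \cite{hh} mentions a replay buffer, but the theorem is proved there for the online recursion \eqref{eq:update}. The formula for $\tmix$ in \cite{hh} omits the $n$-step kernel, and the scale of the costs is left implicit. On both points we follow \cite{li}, on which that proof rests. The ranges of $c$ and $Q_0$ serve only to bound the noise and the initial error, and other bounded ranges only change the constants.
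\end{remark}

\section{Proposed Potential Function}\label{sec:potential}

We first define the potential and state its drift inequality. We then compare the resulting proof with the existing ones.

\subsection{Waiting-Time Weights}

For $x,y\in\Xc$, let
\begin{equation}\label{eq:h}
h_x(y)=\sum_{n=0}^\infty\big(P^n(x,x)-P^n(y,x)\big).
\end{equation}
This is the expected number of visits to $x$ that are lost by starting from $y$ instead of $x$. It equals $\mu(x)$ times the expected time to reach $x$ from $y$ \cite[Ch.~2]{aldous}. That identity explains our terminology but is not used in the proofs.

\begin{definition}\label{def:potential}
Given $\varepsilon>0$ and $L\ge1$, set
\[
\theta=\alpha L,\qquad k=8L/\beta.
\]
The \emph{weights} and the \emph{potential} at time $t$ are
\begin{equation}\label{eq:potential}
w_t(x)=1+\theta h_x(x_t),\quad
\Phi_t=\sum_{x\in\Xc}w_t(x)\left|\frac{\psi_t(x)}{\varepsilon}\right|^k.
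\end{equation}
\end{definition}

\subsection{Drift Inequality}

While a pair waits for its update, its error is frozen but its weight falls in expectation. When it is updated, its weight rises by at most $\theta$ in expectation. If its error is nearly the largest in the table, the update shrinks the error enough to pay for this rise. If not, the power $k$ makes its term negligible. The next theorem makes this precise.

\begin{theorem}\label{thm:drift}
Let Assumptions 1 and 2 hold, and suppose that
\begin{equation}\label{eq:theta}
\theta\le2^{-8}\min\left(\frac1{\tmix},\frac{\beta^4\varepsilon^2}{\gamma^2}\right).
\end{equation}
Then, for every $t\ge0$, all weights lie in $[1,2]$ and
\begin{equation}\label{eq:drift}
\EE_t\Phi_{t+1}\le\Big(1-\frac{\theta\mumin}{2}\Big)\Phi_t+e^{-L}(1+\Phi_t).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\subsection{Comparison}

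Written out in full, the proof in \cite{hh,li} has four stages.
\begin{enumerate}
\item The recursion is unrolled into three terms containing random products.
\item The noise term is bounded by a concentration inequality along the visits to each pair, uniformly over pairs and times.
\item The visit counts are bounded from below by a Bernstein inequality for non-reversible Markov chains \cite{paulin}, itself a substantial theorem.
\item The resulting inequality, which involves all earlier errors, is solved by an induction over time frames.
\end{enumerate}
The recent proof of a sharper bound for $R=0$ in \cite{peng} keeps the second stage, in the form of Freedman's inequality. It adds two Bellman envelopes, two auxiliary recursions, and a lifetime estimate for a particle driven by the reversed chain. Hitting times enter that proof too, through a potential that controls the initialization error.

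Our proof has none of these stages. It examines a single transition and then iterates a scalar linear inequality. The chain enters only through the telescoping series \eqref{eq:h}, and the noise only through $e^v\le1+v+v^2$.

The second obstacle in Section~\ref{subsec:challenges} is removed by the normalization $h_x(x)=0$. Just after a visit to $x$, the variable $h_x(x_{t+1})$ may be of order $\tmix$, but it is nonnegative with mean at most one. Its correlation with the noise therefore costs no factor $\tmix$; see \eqref{eq:corr}.

\section{Finite-Time Error Bound of ARQ-Learning}\label{sec:bound}

We now state the main result. Throughout, $|\Sc||\Ac|T\ge2$, which excludes only a single update of a table with one entry.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $c_0=2^{13}$ and $c_1=2^{-8}$. For $0<\delta<1$ and $0<\varepsilon\le\frac1{1-\gamma}$, put
\[
L=\log\frac{|\Sc||\Ac|T}{\delta},\qquad \ell=\log\frac{e}{(1-\gamma)\varepsilon}.
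\]
Suppose that
\begin{align}
\alpha&=\frac{c_1}{L}\min\left(\frac1{\tmix},\frac{(1-\gamma)^4\varepsilon^2}{\gamma^2}\right),\label{eq:alpha}\\
T&\ge\frac{c_0}{\mumin}\left(\frac1{(1-\gamma)^5\varepsilon^2}+\frac{\tmix}{1-\gamma}\right)L\,\ell.\label{eq:T}
\end{align}
Then $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.

The same holds in the form printed in \cite[Theorem 2]{hh}, where $\ell$ is replaced by $\ell_0=\log\frac1{(1-\gamma)^2\varepsilon}$. In that form one can always take $c_0=2^{14}/\gamma$. One can take $c_0=2^{15}$ whenever $\ell_0\ge1/3$, and in particular whenever $\gamma\ge1/3$ or $\varepsilon\le1/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\vspace{0.1cm}
The case $R=0$ is the bound of \cite{li} for standard Q-Learning. The proof never uses the definition of $\Nc_s$. Hence it also applies with $\Nc_s=\hat\Nc_t=\Sc$, which gives the bound of \cite{wangzou} for robust Q-Learning.

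\begin{remark}\label{rem:corner}
In the form with $\ell_0$, no absolute constant $c_0$ works as $\ell_0\to0$. Take one state, two equally likely actions, $c\equiv1$, $Q_0=0$, $\varepsilon=1$, $\delta=1/2$, and $T=1$. Then $\ell_0=2\log(1/\beta)$, so for any fixed $c_0$ the condition on $T$ holds once $\gamma$ is small enough. Yet one entry has not been updated, and its error is $1/\beta>\varepsilon$. The proof in \cite{hh} does not reach this case, because its Lemma~1 requires $T$ to be at least of order $\tmix L/\mumin$.
\end{remark}

\begin{remark}
As in \cite{hh}, Assumption 2 is imposed from the first step. If the estimated sets are grown from observed transitions, it may hold only from some stopping time onward. The iterates stay in $[0,1/\beta]$ and the initial pair is arbitrary, so Theorem~\ref{thm:main} then applies with $T$ counted from that time.
\end{remark}

\section{Conclusion}\label{sec:con}

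We derived the finite-time error bound of ARQ-Learning from one drift inequality. Weighting each error by its expected waiting time lets every entry make progress at every step, including the entries that are not updated. The argument uses only the form \eqref{eq:error} of the update, so it applies to other asynchronous iterations that consist of a maximum-norm contraction and bounded centered noise. We leave open whether a variance-sensitive version of the potential yields the sharper rates of \cite{litight,peng}.

\appendices

\section{Proof of Theorem \ref{thm:drift}}\label{app:drift}

By Lemma~\ref{lem:h} below and \eqref{eq:theta}, all weights lie in $[1,2]$ and
\begin{equation}\label{eq:hdrift}
\EE_t\,h_x(x_{t+1})=
\begin{cases}
h_x(x_t)-\mu(x),&x\ne x_t,\\
1-\mu(x),&x=x_t.
\end{cases}
\end{equation}
We condition on $x_0,\dots,x_t$, which determine $\psi_t$, and bound $\Phi_{t+1}$ term by term. Put $\rho=1-\theta\mumin/2$.

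\vspace{0.1cm}
\noindent{\bf Pairs that are not updated.} For $x\ne x_t$ we have $\psi_{t+1}(x)=\psi_t(x)$. Since $w_t(x)\le2$,
\begin{equation}\label{eq:wait}
\EE_t\,w_{t+1}(x)=w_t(x)-\theta\mu(x)\le\rho\,w_t(x).
\end{equation}

\noindent{\bf The updated pair.} Let $x=x_t$, so that $w_t(x)=1$. Write $z=\psi_t(x)$ and $z'=\psi_{t+1}(x)$. By Assumption 2, the maximum in \eqref{eq:bellman} at $x_t$ can be taken over $\hat\Nc_t$. Subtracting \eqref{eq:bellman} from \eqref{eq:update} therefore gives
\begin{equation}\label{eq:error}
z'=(1-\alpha)z+\alpha b+\alpha\xi,
\end{equation}
where
\begin{align*}
b&=\gamma(1-R)(V_t-V^\star)(s_{t+1})\\
&\quad+\gamma R\Big(\max_{\hat\Nc_t}V_t-\max_{\hat\Nc_t}V^\star\Big),\\
\xi&=\gamma(1-R)\big(V^\star(s_{t+1})-\EE_tV^\star(s_{t+1})\big).
\end{align*}
Let $M=\max(\varepsilon,\|\psi_t\|)$. Minima and maxima are $1$-Lipschitz in the maximum norm, so
\begin{equation}\label{eq:b}
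|b|\le\gamma M\le(1-\beta/2)^2M.
\end{equation}
Also $\EE_t\xi=0$ and $|\xi|\le\gamma/\beta$. Since $\sqrt\theta\le\beta^2\varepsilon/(16\gamma)$ by \eqref{eq:theta},
\begin{equation}\label{eq:xi}
k\alpha|\xi|\le\frac{8\theta\gamma}{\beta^2}\le\frac{\varepsilon\sqrt\theta}{2}.
\end{equation}

\emph{Case 1: $|z|\le(1-\beta/2)M$.} By \eqref{eq:error}--\eqref{eq:xi},
\[
|z'|\le(1-\beta/2+1/k)M,
\]
and so $|z'|^k\le e^{1-k\beta/2}M^k=e^{1-4L}M^k$. We have $2e^{1-4L}\le e^{-L}$ because $L\ge1$. We have $(M/\varepsilon)^k\le1+\Phi_t$ because the weights are at least one. Hence
\begin{equation}\label{eq:small}
w_{t+1}(x)\,|z'/\varepsilon|^k\le e^{-L}(1+\Phi_t).
\end{equation}

\emph{Case 2: $|z|>(1-\beta/2)M$.} Then $|z|\ge\varepsilon/2$, and \eqref{eq:b} gives $|b|\le(1-\beta/2)|z|$. Put $v=k\alpha\xi/z$. Then $\EE_tv=0$, and \eqref{eq:xi} gives $|v|\le\sqrt\theta\le1/16$. As $\alpha\le\theta$ and $k\ge1$, the number $1-\alpha+v/k$ is positive. Dividing \eqref{eq:error} by $z$, we get
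\[
\Big|\frac{z'}{z}\Big|\le1-\alpha+\frac vk+\alpha\Big(1-\frac\beta2\Big)=1+\frac{v-4\theta}{k}.
\]
Thus $|z'|^k\le e^{v-4\theta}|z|^k$. Now use $e^v\le1+v+v^2\le2$, together with $h_x\ge0$ and \eqref{eq:hdrift}:
\begin{align}
\EE_t\big[w_{t+1}(x)e^v\big]&=\EE_te^v+\theta\,\EE_t\big[h_x(x_{t+1})e^v\big]\nonumber\\
&\le(1+\theta)+2\theta\le e^{3\theta}.\label{eq:corr}
\end{align}
Since $e^{-\theta}\le1-\theta/2\le\rho$, we conclude that
\begin{equation}\label{eq:large}
\EE_t\big[w_{t+1}(x)\,|z'/\varepsilon|^k\big]\le\rho\,w_t(x)\,|z/\varepsilon|^k.
\end{equation}

By \eqref{eq:wait} and \eqref{eq:large}, every term of the potential contracts by the factor $\rho$ in expectation, except for at most one term, which obeys \eqref{eq:small}. Summing over $x$ proves \eqref{eq:drift}. It remains to verify the properties of $h_x$.

\vspace{0.2cm}
\begin{lemma}\label{lem:h}
Under Assumption 1, the series \eqref{eq:h} converges absolutely. For all $x,y\in\Xc$, we have $h_x(x)=0$, $0\le h_x(y)\le2\tmix$, and
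\[
(Ph_x)(y)-h_x(y)=\mathbf 1_{\{y=x\}}-\mu(x).
\]
\end{lemma}
\begin{IEEEproof}
Any two rows of $P^{\tmix}$ are within total variation distance $1/2$. Thus $P^{\tmix}$ at least halves the oscillation $\max f-\min f$ of any function $f$, while $P$ does not increase it. Take $f$ to be the indicator of $x$. Then the $n$-th term of \eqref{eq:h} has absolute value at most $2^{-\lfloor n/\tmix\rfloor}$, and these bounds sum to $2\tmix$.

Clearly $h_x(x)=0$. The sum $\sum_{n<m}P^n(y,x)$ is the expected number of visits to $x$ before time $m$, starting from $y$. Conditioning on the time of the first visit shows that it is at most $\sum_{n<m}P^n(x,x)$. Hence $h_x(y)\ge0$.

Finally,
\[
(Ph_x)(y)-h_x(y)=\sum_{n\ge0}\big(P^n(y,x)-P^{n+1}(y,x)\big),
\]
which telescopes to $\mathbf 1_{\{y=x\}}-\mu(x)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\theta=\alpha L$, $k=8L/\beta$, and $\kappa=\theta\mumin/4$. Then \eqref{eq:alpha} gives \eqref{eq:theta}. It also gives $\theta\,(\beta^{-4}\varepsilon^{-2}+\tmix)\ge c_1$, whichever term attains the minimum. Since $c_0c_1=32$ and $\ell\ge1$, condition \eqref{eq:T} yields
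\begin{equation}\label{eq:kT}
\kappa T\ge k\ell\ge8L.
\end{equation}
As $\kappa\le1$ and $L\ge\log2$, this forces $T\ge4$. Hence $L\ge1$, and Theorem~\ref{thm:drift} applies.

By \eqref{eq:kT}, $e^{-L}\le\delta/T\le\kappa\delta/2$. Taking expectations in \eqref{eq:drift} thus gives
\[
\EE\Phi_{t+1}\le(1-\kappa)\,\EE\Phi_t+\kappa\delta/2.
\]
From $\|\psi_0\|\le1/\beta$ we have $\Phi_0\le2|\Xc|e^{k(\ell-1)}$. Iterating, and using \eqref{eq:kT} and $k\ge L$, we obtain
\begin{align*}
\EE\Phi_T&\le e^{-\kappa T}\,\EE\Phi_0+\frac\delta2\\
&\le2|\Xc|e^{-L}+\frac\delta2=\frac{2\delta}{T}+\frac\delta2\le\delta.
\end{align*}
If $\|\psi_T\|>\varepsilon$, then $\Phi_T>1$. By Markov's inequality, this has probability at most $\delta$.

For the form with $\ell_0$, note that $\ell\le1+\ell_0$ and $\ell_0\ge\log(1/\beta)\ge\gamma$. So $\ell\le2\ell_0/\gamma$ always, and $\ell\le4\ell_0$ when $\ell_0\ge1/3$. With either stated value of $c_0$, the condition on $T$ therefore implies \eqref{eq:T}. \hfill$\blacksquare$

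\begin{thebibliography}{99}

\bibitem{iyengar}
G.~N. Iyengar, ``Robust dynamic programming,'' \emph{Math. Oper. Res.}, vol.~30, no.~2, pp.~257--280, 2005.

\bibitem{nilim}
A.~Nilim and L.~El~Ghaoui, ``Robust control of Markov decision processes with uncertain transition matrices,'' \emph{Oper. Res.}, vol.~53, no.~5, pp.~780--798, 2005.

\bibitem{wangzou}
Y.~Wang and S.~Zou, ``Online robust reinforcement learning with model uncertainty,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2109.14523.

\bibitem{hh}
U.~Hwang and S.~Hong, ``On practical robust reinforcement learning: Adjacent uncertainty set and double-agent algorithm,'' arXiv:2305.06657, 2023.

\bibitem{li}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen, ``Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction,'' in \emph{Proc. NeurIPS}, 2020; full version arXiv:2006.03041.

\bibitem{qu}
G.~Qu and A.~Wierman, ``Finite-time analysis of asynchronous stochastic approximation and Q-learning,'' in \emph{Proc. COLT}, 2020, arXiv:2002.00260.

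\bibitem{litight}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi, ``Is Q-learning minimax optimal? A tight sample complexity analysis,'' \emph{Oper. Res.}, 2024, arXiv:2102.06548.

\bibitem{peng}
Y.~Peng, ``Hitting-time bounds for asynchronous Q-learning,'' arXiv:2610.13901, 2026.

\bibitem{jiaoli}
Y.~Jiao and G.~Li, ``Provably efficient Q-learning for robust reinforcement learning,'' arXiv:2610.35656, 2026.

\bibitem{chen20}
Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam, ``Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{chen21}
Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam, ``A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants,'' arXiv:2102.01567, 2021.

\bibitem{chandak}
S.~Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach,'' arXiv:2607.17595, 2026.

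\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{kushner}
H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd~ed. Springer, 2003.

\bibitem{costa}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{aldous}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{wainwright}
M.~J. Wainwright, ``Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning,'' arXiv:1905.06265, 2019.

\bibitem{paulin}
D.~Paulin, ``Concentration inequalities for Markov chains by Marton couplings and spectral methods,'' \emph{Electron. J. Probab.}, vol.~20, 2015.

\end{thebibliography}

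\end{document}
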